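\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Assumption}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[A short uniqueness proof for a non-separable finite-state MFG]{A short proof of uniqueness for a class of finite-state mean field games with non-separable Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider finite-state mean field games with quadratic control cost, in which a term depending on the population is added to the controlled jump rates. Cecchin, Di Persio and Fraccarolo proved uniqueness when this term satisfies a weighted Lipschitz bound, the terminal cost is monotone, and the running cost is strongly monotone with a constant above a threshold involving the discrete gradient of the value function. We give a short proof of their theorem, based on the variance of the difference of two value functions. It works under a weaker Lipschitz bound and gives a lower threshold, in which the number of states does not appear.
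\end{abstract}

\maketitle

\section{Introduction}

The theory of mean field games (MFGs) goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. It describes an equilibrium among many small players by a backward Hamilton--Jacobi--Bellman (HJB) equation for the value function and a forward Kolmogorov equation for the law of the state; see \cite{CD} for a general account. On a finite state space both are ordinary differential equations, and existence results can be found in \cite{CF,GMS,Gueant}.

Equilibria need not be unique \cite{BF}, even with two states \cite{CDFP}. The usual way to rule this out, due to Lasry and Lions, is to differentiate the pairing $(\mu-\tilde\mu)\cdot(u-\tilde u)$ of two solutions. For a separable Hamiltonian the derivative consists of a monotonicity term and a convexity term, both with a good sign. Gomes, Mohr and Souza \cite{GMS} carried this out for finitely many states, under a uniform convexity assumption on the Hamiltonian (concavity, in their convention).

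Without separability a third term appears, which has no sign. For diffusions it can be handled by a criterion of Lions, see \cite[Theorem 1.13]{Cetraro}. Gu\'eant \cite{Gueant} gave a counterpart on graphs, for Hamiltonians whose gradient in the momentum is $C^1$. Recently Cecchin, Di Persio and Fraccarolo \cite[Theorem 1]{CDF} treated jump rates of the form $\alpha+b(x,\mu)$, with a quadratic cost for the control $\alpha\ge0$. Here the Hamiltonian is neither uniformly convex nor twice differentiable. For a model with $d\ge 2$ states and a monotone terminal cost, they obtain uniqueness if
\[
C_f>d(d-1)\big[9L_b^2+2L_b\norm{\Delta u}_\infty\big],
\]
where $C_f$ is the strong monotonicity constant of the running cost, $L_b$ is a weighted Lipschitz constant of $b$, and $\Delta u$ is the discrete gradient of the value function. Theirs is the only earlier proof we know of. Since the convexity term involves only the negative parts of the gradients, they cut the third term into three pieces, estimate each in a different way, share $C_f$ among $2d(d-1)$ quadratic forms, and determine the signs of these forms.

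In this paper we replace that analysis by one observation: \emph{the convexity term controls the variance of $u-\tilde u$ under the midpoint measure $(\mu+\tilde\mu)/2$}. The third term is estimated in terms of the same variance by the Cauchy--Schwarz inequality, and it remains to complete one square. As the sums are taken against a probability measure, the number of states drops out, and it is enough that
\[
C_f>16L_b^2+2L_b\norm{\Delta u}_\infty .
\]
The proof stays within the Lasry--Lions method and relies on no result from the papers above. Remark~\ref{rem:credit} lists the ingredients it shares with them.

\subsection*{Outline of the paper}
Sections~\ref{sec:model} and~\ref{sec:assumptions} recall the model and the hypotheses. The theorem and its entire proof are in Section~\ref{sec:uniqueness}. Section~\ref{sec:gradient}, which that proof does not use, bounds $\norm{\Delta u}_\infty$ by the data. Section~\ref{sec:conclusion} contains closing comments.

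\section{Main Result}

\subsection{Model Setup}\label{sec:model}

The model is that of \cite{CDF}. Fix $T>0$ and $\Sigma=\{1,\dots,d\}$ with $d\ge2$; for one state uniqueness is trivial. Let $\calP(\Sigma)\subset\R^\Sigma$ be the set of probability vectors. For $v,w\in\R^\Sigma$ and $r\in\R$ put
\[
v\cdot w=\sum_x v(x)w(x),\quad \norm{v}_1=\sum_x|v(x)|,\quad \Delta^yv(x)=v(y)-v(x),\quad r_-=\max\{-r,0\}.
\]
The data are an initial law $\mu_0\in\calP(\Sigma)$, costs $f,g\colon\Sigma\times\calP(\Sigma)\to\R$, and an interaction rate $b\colon\Sigma\times\calP(\Sigma)\to[0,\infty)$.

When the population has law $\mu(t)$, a player at $x$ chooses numbers $\alpha_y\ge0$ and moves to each $y\ne x$ at rate $\alpha_y+b(x,\mu(t))$. The player pays $\frac12\sum_{y\ne x}\alpha_y^2+f(x,\mu(t))$ per unit of time, and $g(x,\mu(T))$ on finishing at $x$. If $u$ is the value function, the best choice is $\alpha_y=[\Delta^yu(t,x)]_-$. Equilibria are therefore described by
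\begin{equation}\label{eq:mfg}
\left\{
\begin{aligned}
\partial_tu(t,x)&=\sum_{y\ne x}\Big[\tfrac12[\Delta^yu(t,x)]_-^2-b(x,\mu(t))\,\Delta^yu(t,x)\Big]-f(x,\mu(t)),\\
\partial_t\mu(t,x)&=\sum_{y\ne x}\big[\mu(t,y)\lambda_{yx}(t)-\mu(t,x)\lambda_{xy}(t)\big],\\
u(T,x)&=g(x,\mu(T)),\qquad \mu(0)=\mu_0,
\end{aligned}
\right.
\end{equation}
where $\lambda_{xy}(t)=[\Delta^yu(t,x)]_-+b(x,\mu(t))$.

A \emph{solution} is an absolutely continuous map $(u,\mu)\colon[0,T]\to\R^\Sigma\times\calP(\Sigma)$ satisfying the boundary conditions and, for almost every $t$, the two equations. This includes $C^1$ solutions. We set
\[
\norm{\Delta u}_\infty=\sup_{t\in[0,T]}\max_{x,y\in\Sigma}|\Delta^yu(t,x)|.
\]
As in \cite{CDF}, existence is not addressed.

\subsection{Assumptions}\label{sec:assumptions}

The hypotheses of \cite[Theorem 1]{CDF} are as follows.

\begin{assumption}
There are constants $C_f,L_b\ge0$ such that, for all $\mu,\tilde\mu\in\calP(\Sigma)$ and $x\in\Sigma$,
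\begin{enumerate}
\item[(A1)] $(\mu-\tilde\mu)\cdot\big(f(\cdot,\mu)-f(\cdot,\tilde\mu)\big)\ge C_f\norm{\mu-\tilde\mu}_1^2$;
\item[(A2)] $(\mu-\tilde\mu)\cdot\big(g(\cdot,\mu)-g(\cdot,\tilde\mu)\big)\ge0$;
\item[(A3)] $|b(x,\mu)-b(x,\tilde\mu)|\le L_b\big[\prod_{z\ne x}\mu(z)+\prod_{z\ne x}\tilde\mu(z)\big]\norm{\mu-\tilde\mu}_1$;
\end{enumerate}
and, for the solution under consideration,
\begin{enumerate}
\item[(A4)] $C_f>d(d-1)\big[9L_b^2+2L_b\norm{\Delta u}_\infty\big]$.
\end{enumerate}
\end{assumption}

In place of the last two we need only
\begin{enumerate}
\item[(A3$'$)] $|b(x,\mu)-b(x,\tilde\mu)|\le L_b\big[\mu(y)+\tilde\mu(y)\big]\norm{\mu-\tilde\mu}_1$ for all $\mu,\tilde\mu\in\calP(\Sigma)$ and $x\ne y$;
\item[(A4$'$)] $C_f>16L_b^2+2L_b\norm{\Delta u}_\infty$.
\end{enumerate}
Condition (A3) implies (A3$'$) because a product of numbers in $[0,1]$ is at most each of its factors. Condition (A4) implies (A4$'$) because $d(d-1)\ge2$.

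\begin{remark}
The rate $b(x,\mu)=(\min_{z\ne x}\mu(z))^2$ satisfies (A3$'$) with $L_b=1$, as one sees by factoring the difference of squares. For $d\ge3$ it does not satisfy (A3) with any constant. Indeed, if $\mu(z)=0$ and $\tilde\mu(z)=\varepsilon$ for all $z\ne x$, then (A3) reads $\varepsilon^2\le2(d-1)L_b\,\varepsilon^d$, which fails for small $\varepsilon>0$.
\end{remark}

\subsection{Uniqueness Result}\label{sec:uniqueness}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)}, \textup{(A2)} and \textup{(A3$'$)}. If a solution $(u,\mu)$ of \eqref{eq:mfg} satisfies \textup{(A4$'$)}, then \eqref{eq:mfg} has no other solution. In particular, uniqueness holds under \textup{(A1)--(A4)}.
\end{theorem}

\begin{proof}
Let $(\tilde u,\tilde\mu)$ be any solution; it is not required to satisfy (A4$'$). We work at a time $t$ at which both solutions satisfy the equations, and write
\[
\mu_x=\mu(t,x),\quad f_x=f(x,\mu(t)),\quad b_x=b(x,\mu(t)),\quad p_{xy}=\Delta^yu(t,x),\quad a_{xy}=(p_{xy})_-,
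\]
with tildes for the second solution. Sums over $x\ne y$ run over ordered pairs. Put
\[
\varphi=(\mu-\tilde\mu)\cdot(u-\tilde u),\qquad \delta=\norm{\mu-\tilde\mu}_1,\qquad \nu=\tfrac12(\mu+\tilde\mu),\qquad e_{xy}=a_{xy}-\tilde a_{xy}.
\]

\emph{Step 1: duality.}
The forward equation gives $\partial_t\mu\cdot v=\sum_{x\ne y}\mu_x(a_{xy}+b_x)\Delta^yv(x)$ for every $v\in\R^\Sigma$. Taking $v=u-\tilde u$ and using the two HJB equations, we get
\begin{align*}
&\frac{d}{dt}\big[\mu\cdot(u-\tilde u)\big]+\mu\cdot(f-\tilde f)\\
&\qquad=\sum_{x\ne y}\mu_x\Big[(a_{xy}+b_x)(p_{xy}-\tilde p_{xy})+\tfrac12a_{xy}^2-b_xp_{xy}-\tfrac12\tilde a_{xy}^2+\tilde b_x\tilde p_{xy}\Big]\\
&\qquad\le-\sum_{x\ne y}\mu_x\Big[\tfrac12e_{xy}^2+(b_x-\tilde b_x)\tilde p_{xy}\Big],
\end{align*}
since $a_{xy}p_{xy}=-a_{xy}^2$ and $-a_{xy}\tilde p_{xy}\le a_{xy}\tilde a_{xy}$. Add the same inequality with the two solutions exchanged. By (A1),
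\begin{equation}\label{eq:duality}
\varphi'\le-C_f\delta^2-\sum_{x\ne y}\nu_xe_{xy}^2+I,
\qquad
I:=\sum_{x\ne y}(b_x-\tilde b_x)(\tilde\mu_xp_{xy}-\mu_x\tilde p_{xy}).
\end{equation}

\emph{Step 2: the variance.}
Define $V\ge0$ by $V^2=\sum_{x\ne y}\nu_x\nu_y(p_{xy}-\tilde p_{xy})^2$; thus $V^2$ is twice the variance of $u-\tilde u$ under $\nu$. As $p_{yx}=-p_{xy}$, we have $p_{xy}=a_{yx}-a_{xy}$, and likewise for $\tilde p$. Therefore
\begin{equation}\label{eq:variance}
V^2=\sum_{x\ne y}\nu_x\nu_y(e_{yx}-e_{xy})^2\le2\sum_{x\ne y}\nu_x\nu_y(e_{yx}^2+e_{xy}^2)\le4\sum_{x\ne y}\nu_xe_{xy}^2 .
\end{equation}
Next, $\tilde\mu_xp_{xy}-\mu_x\tilde p_{xy}=(\tilde\mu_x-\mu_x)p_{xy}+\mu_x(p_{xy}-\tilde p_{xy})$ and $\mu_x\le2\nu_x$, while (A3$'$) says that $|b_x-\tilde b_x|\le2L_b\delta\,\nu_y$. Hence
\begin{equation}\label{eq:interaction}
\begin{aligned}
I&\le2L_b\delta\sum_{x\ne y}\nu_y\Big[\norm{\Delta u}_\infty|\mu_x-\tilde\mu_x|+2\nu_x|p_{xy}-\tilde p_{xy}|\Big]\\
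&\le2L_b\norm{\Delta u}_\infty\delta^2+4L_b\delta V,
\end{aligned}
\end{equation}
by $\sum_y\nu_y=1$ and the Cauchy--Schwarz inequality for the weights $\nu_x\nu_y$, whose sum is at most $1$. Insert \eqref{eq:variance} and \eqref{eq:interaction} into \eqref{eq:duality}. Since $4L_b\delta V-\frac14V^2\le16L_b^2\delta^2$,
\[
\varphi'\le-\big(C_f-16L_b^2-2L_b\norm{\Delta u}_\infty\big)\,\delta^2\qquad\text{a.e. on }[0,T].
\]

The constant in parentheses is positive by (A4$'$). Moreover $\varphi(0)=0$, and $\varphi(T)\ge0$ by (A2). Integration gives $\int_0^T\delta^2\,dt=0$, so $\mu=\tilde\mu$. Now $u$ and $\tilde u$ solve the same HJB equation with the same terminal value. Its right-hand side is locally Lipschitz in the unknown, uniformly in $t$, because $b$ is bounded by (A3$'$). Gronwall's lemma gives $u=\tilde u$.
\end{proof}

\begin{remark}\label{rem:credit}
Step 1 is the Lasry--Lions computation \cite{LL,GMS}, and \eqref{eq:duality} is also reached in \cite{CDF}. From that paper come the decomposition of $\tilde\mu_xp_{xy}-\mu_x\tilde p_{xy}$ and the identity $\max\{p_{xy},0\}=a_{yx}$. There the identity is applied to one piece of $I$, together with the bound of a product by one of its factors. In \cite{GMS} the convexity term is bounded below by the squared oscillation of $u-\tilde u$, using a uniform convexity that is not available here. Our contribution is to pass through the midpoint variance, by means of \eqref{eq:variance} and \eqref{eq:interaction}.

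The proof in \cite{CDF} in fact needs only $C_f>(d-1)[9dL_b^2+2L_b\norm{\Delta u}_\infty]$ in place of (A4). This condition also implies (A4$'$).
\end{remark}

\subsection{Gradient Estimates}\label{sec:gradient}

To check (A4$'$) from the data one needs a bound on $\norm{\Delta u}_\infty$. Two such bounds are stated in \cite[Lemma 1 and Corollary 1]{CDF}, where they are approached through the control problem and a coupling. For completeness we recover both by the maximum principle, a standard tool for these equations (compare \cite{GMS,Gueant}).

\begin{lemma}\label{lem:gradient}
Suppose that $b\ge\kappa\ge0$, and that $|f(x,\mu)-f(y,\mu)|\le L_f$ and $|g(x,\mu)-g(y,\mu)|\le L_g$ for all $x,y,\mu$. Then every solution satisfies $\norm{\Delta u}_\infty\le L_g+TL_f$. If $\kappa>0$, it also satisfies $\norm{\Delta u}_\infty\le\max\{L_f/(\kappa d),L_g\}$.
\end{lemma}

\begin{proof}
The function $\omega(t)=\max_xu(t,x)-\min_xu(t,x)$ is absolutely continuous. Take $t\in(0,T)$ at which $\omega$ is differentiable and the HJB equation holds. Let $x$ maximise and $y$ minimise $u(t,\cdot)$. The function $\omega-u(\cdot,x)+u(\cdot,y)$ is nonnegative and vanishes at $t$, so $\omega'(t)=\partial_tu(t,x)-\partial_tu(t,y)$. Since $\Delta^zu(t,x)\le0\le\Delta^zu(t,y)$ for all $z$,
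\begin{align*}
\partial_tu(t,x)&\ge\kappa\sum_z[u(t,x)-u(t,z)]-f(x,\mu(t)),\\
-\partial_tu(t,y)&\ge\kappa\sum_z[u(t,z)-u(t,y)]+f(y,\mu(t)).
\end{align*}
Adding, we find $\omega'\ge\kappa d\,\omega-L_f$ almost everywhere. As $\omega(T)\le L_g$,
\[
\omega(t)\le L_g\,e^{-\kappa d(T-t)}+L_f\int_0^{T-t}e^{-\kappa d\,r}\,\mathrm{d}r,
\]
and both bounds follow.
\end{proof}

For example, assume (A1), (A2), (A3$'$) and the hypotheses of Lemma~\ref{lem:gradient} with $\kappa>0$. If $C_f>16L_b^2+2L_b\max\{L_f/(\kappa d),L_g\}$, then \eqref{eq:mfg} has at most one solution for every $T$ and $\mu_0$.

\section{Conclusion}\label{sec:conclusion}

The theorem of \cite{CDF} follows from the Lasry--Lions inequality \eqref{eq:duality} and the two estimates \eqref{eq:variance} and \eqref{eq:interaction}. The argument also explains the weight in (A3): it supplies the mass $\nu_y$ of the arrival state, which is what is needed to compare the interaction with a variance. The product structure plays no further role.

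We have not optimised the constant $16$. Estimate \eqref{eq:variance} uses the fact that every jump can be controlled in both directions, so graphs with one-way edges are not covered.

\end{document}
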